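\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
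\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dL}{\mathrm{L}}
\newcommand{\dS}{\mathrm{S}}
\newcommand{\dR}{\mathrm{R}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\tv}{\mathtt{v}}
\newcommand{\ld}{{\triangleright}}
\newcommand{\detectA}{\texttt{detectA}}

\title{Programs as Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murfet and Troiani attach a singularity to each Turing machine that solves a synthesis problem, and express its Taylor coefficients through counts of error syndromes. We determine the singularity itself. On the space of noisy codes it is always comparable to a sum of monomials, and its Newton polyhedron is a complete invariant. Conversely, every proper monomial ideal of finite colength comes from a Turing machine, up to variables which enter linearly or not at all. The machine has size polynomial in the length of a straight-line program for the ideal.

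We obtain the local learning coefficient and its multiplicity exactly, and the free energy up to an error tending to zero. Both invariants can be computed in polynomial time, although it is NP-hard to decide whether a single Taylor coefficient is nonzero. The two implementations of \detectA{} studied by Murfet and Troiani turn out to have the same learning coefficient, $4$, and the posterior favours one of them by a factor of order $\log n$.
\end{abstract}

\setlength{\epigraphwidth}{0.7\textwidth}
\epigraph{Error is viewed, therefore, not as an extraneous and misdirected or misdirecting accident, but as an essential part of the process under consideration \ldots}{J. von Neumann, \cite{vN}}

\tableofcontents

\section{Introduction}

We describe the singularities that are attached to Turing machines by Murfet and Troiani in \cite{MT}. Their construction rests on the derivatives of Turing machines of \cite{CM}, and on the treatment of program synthesis within singular learning theory \cite{Wat} developed in \cite{CMW,War}. It has since been used to detect symmetries and separated control paths of machines by means of susceptibilities \cite{SSMT}. No linear logic is needed to read what follows.

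Two old ideas meet here. One is von Neumann's proposal to study a computing device through the ways in which its parts can fail \cite{vN}. The other is Newton's: to understand a function near a zero, plot the exponents of its monomials and take the convex hull. Newton's method is vulnerable to cancellation, which is why Varchenko's theorem on the asymptotics of integrals needs a nondegeneracy hypothesis \cite{Var}. But the probabilities of distinct failures never cancel. For a function that measures the probability of failure, one may therefore hope that the polyhedron is enough.

In this paper we show that this is so for every Turing machine. We also show that the polyhedron has a short description which can be read off the machine, and that a machine can be built to order from a description of the polyhedron.

\subsection{Overview}

The sections are arranged as follows.
\begin{itemize}
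\item Section \ref{sec:background}: we fix the model and list the standard results that we use.
\item Section \ref{sec:geometry}: we put the singularity in monomial form.
\item Section \ref{sec:free}: we compute the free energy and the limit of the posterior.
\item Section \ref{sec:ideals}: we propagate monomial ideals through the universal machine, and deduce a polynomial-time algorithm.
\item Section \ref{sec:converse}: we construct machines with prescribed singularities.
\item Section \ref{sec:examples}: we complete two examples from \cite{MT}.
\end{itemize}

\subsubsection{From Taylor Coefficients to Polyhedra}

A noisy code replaces each entry in the transition table of a Turing machine by a probability distribution. Noisy codes form a product of simplices $W$ of dimension $d$, with the ordinary codes $[M]$ as vertices. A universal machine runs a noisy code for $t$ steps, and an \emph{error syndrome} records which of its readings of the table went wrong. The \emph{weight} $\bs\in\mathbb N^d$ of a syndrome counts its errors of each kind.

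Suppose $M$ gives the desired output on every input $x$ in a finite set $I$. Let $A^{\bs}(x)$ be the number of syndromes of weight $\bs$ that spoil the output on $x$. The Kullback--Leibler divergence $K$ of the learning problem is comparable to a polynomial $H$, and the main theorem of Murfet and Troiani \cite[Theorem 6.3]{MT} has the form
\begin{equation}\label{eq:MT}
\partial^{\bk}H\big|_{[M]}=\sum_{\bs,\bt}c^{\bk}_{\bs,\bt}\;\mathbb E_x\big[A^{\bs}(x)A^{\bt}(x)\big]
\end{equation}
for explicit integers $c^{\bk}_{\bs,\bt}$ of both signs.

This leaves open what kind of singularity $H$ has and which singularities occur. It also leaves open the value of the local learning coefficient $\lambda$, which governs the posterior. The general results on $\lambda$ known to us are upper bounds: by program length \cite{CMW}, by the Newton distance \cite[Proposition 2.16]{MT}, and by error-correcting power \cite[Corollary 7.2]{MT}. Enumerating the syndromes is impractical, since their number is doubly exponential in $t$.

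\subsubsection{Programs as Polyhedra}

Let $\cS$ be the set of weights $\bs$ with $A^{\bs}(x)>0$ for some $x\in I$. Assign a cost $a_k\ge0$ to each kind of error, so that every way of spoiling an output costs at least $1$. Let
\begin{equation}\label{eq:LP}
\tau=\min\Big\{\,a_1+\dots+a_d \;\Big|\; a\in\R^d_{\ge0},\ \ip{a}{\bs}\ge1\text{ for all }\bs\in\cS\Big\}
\end{equation}
and let $\cA$ be the polytope of minimisers.

\begin{theorem}\label{thm:main}
The following hold on the full space $W$ of noisy codes.
\begin{enumerate}
\item[(i)] Near $[M]$, the function $K$ is comparable to $\sum_{\bs\in\cS}w^{2\bs}$. Its comparability class determines, and is determined by, the polyhedron $\operatorname{conv}(\cS)+\R^d_{\ge0}$.
\item[(ii)] The local learning coefficient is $\lambda=\tau/2$ and its multiplicity is $m=1+\dim\cA$. The local free energy is
\[
nL_n([M])+\lambda\log n-(m-1)\log\log n-\log\cZ(\xi_n)+o_p(1),
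\]
where $\xi_n$ is asymptotically standard normal and $\cZ$ is an explicit integral built from the counts $A^{\bs}(x)$.
\item[(iii)] The pair $(\lambda,m)$ can be computed exactly in time polynomial in the size of the transition table, the number of steps $t$ and the total length of the inputs.
\item[(iv)] Let $\mf f$ be any proper monomial ideal containing a power of each of its variables. There are a synthesis problem and a solution $M$ for which the monomials with exponents in $\cS$ generate the sum of $\mf f$ and an ideal generated by further variables. Their size is polynomial in the length of a straight-line program for $\mf f$.
\end{enumerate}
\end{theorem}

The four parts are Theorems \ref{thm:normal}, \ref{thm:free}, \ref{thm:algorithm} and \ref{thm:converse}. By (ii), the Newton bound of \cite{MT} is always an equality. From (iv) we deduce that testing whether \eqref{eq:MT} is nonzero is NP-hard (Corollary \ref{cor:hard}), in contrast with (iii).

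\subsubsection{Sources of the Method}

Once a function is known to be comparable to a sum of monomials, it is classical that its threshold and multiplicity can be read from the Newton polyhedron \cite{Var,How,Lin}. Leading coefficients of oscillatory integrals are expressed through the principal face in \cite{DNS,KN}, and Proposition \ref{prop:integral} is a relative of those formulas. The comparison of a polynomial with positive coefficients to its largest monomial is used for Bayesian integrals in \cite{BSST}. That the constant term of the free energy has a limit law is due to Watanabe \cite[Chapter 6]{Wat}, who describes the law on a resolution of singularities. We compute it directly.

The algorithm uses the conversion of dynamic programs into linear programs \cite{MRC}, together with the tropical view of sum-product computations and their Newton polytopes \cite{PS,HY}. A circuit calculus for noisy Turing machines is developed in \cite{SSMT}. An exact algorithm for learning coefficients of models with two parameters is given in \cite{STT}; here the dimension is unrestricted, and we use the structure of the model. We know of no precedent for (iv).

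\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|}
\hline
\textbf{Symbol}&\textbf{Description}&\textbf{Reference}\\\hline
$A^{\bs}(x)$&Number of failing syndromes of weight $\bs$&Definition \ref{def:counts}\\
$h_x$&Probability of a wrong output on $x$&Equation \eqref{eq:hx}\\
$u$, $\cW_\rho(M)$&Odds coordinates and cubes at $[M]$&Definition \ref{def:odds}\\
$\mf a(M)$, $\cN(M)$&Error ideal and error polyhedron&Definition \ref{def:ideal}\\
$\tau$, $\cA$&Least total cost and its minimisers&Equation \eqref{eq:LP}\\
$\mf d$&Ideal of wrong head symbols and states&Section \ref{sec:cycle}\\\hline
\end{tabular}
\caption{Principal notation.}
\end{table}

\section{Background}\label{sec:background}

\subsection{Noisy Codes and Error Syndromes}\label{sec:circuit}

Fix an ordered alphabet $\Sigma$ containing a blank $\Box$, an ordered set of states $Q\supseteq\{0,1\}$, an initial state and a time $t\ge1$. List the pairs $(\sigma_j,q_j)\in\Sigma\times Q$ lexicographically, for $1\le j\le N=|\Sigma||Q|$. We call $j$, or its pair, a \emph{tuple}. A code gives each tuple a symbol to write, a new state and a direction in $\{\dL,\dS,\dR\}$. These entries occupy $3N$ \emph{description squares}. The space $W$ is the product over these squares of the simplices of distributions on their possible values.

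The staged pseudo-universal machine $\cU$ is encoded in \cite[Appendix C]{MT} as a proof in linear logic. We need only the underlying circuit \cite[\S6.1]{MT}, whose gates take values in finite sets. The description squares are input gates. The initial state and initial work squares are constant gates. Work squares are indexed relative to the head, and at the start they hold $x\in\Sigma^*$ from position $0$ onwards, with blanks elsewhere. Omitting gates that merely relay a value, one \emph{cycle} of $\cU$ consists of the following.
\begin{enumerate}
\item For each $j$, a gate tests whether the head symbol and the state match $(\sigma_j,q_j)$.
\item Three staging squares, for a symbol, a state and a direction, start with a special value $X$. For $j=1,\dots,N$ in turn, each staging square takes the corresponding entry of tuple $j$ if that tuple matches, and otherwise keeps its value.
\item The state is replaced by the staged state unless the latter is $X$. The head symbol is treated in the same way.
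\item Work square $i$ takes the value of square $i-1$ if the staged direction is $\dL$, of square $i+1$ if it is $\dR$, and of square $i$ if it is $\dS$ or $X$.
\end{enumerate}
The output gate is the state after $t$ cycles.

\begin{definition}
A \emph{computation path} is a directed path from a description square to the output gate. An \emph{error syndrome} $\gamma$ assigns to each computation path a value of the square where it starts. Unfolding the circuit into a formula, and placing these values at its leaves, produces a state $\cU(x,\gamma)$.
\end{definition}

A noisy code is executed by drawing the value on each path independently, from the distribution on its square. Since the paths are independent, several tuples may match in one cycle, or none.

A \emph{synthesis problem} consists of a distribution $q(x)$ with finite support $I\subseteq\Sigma^*$ and a function $y:I\to\{0,1\}$. A machine $M$ is a \emph{classical solution} if its state $M(x)$ after $t$ steps is $y(x)$ for all $x\in I$.

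Fix a machine $M$. Number the values of square $i$ from $0$, with $0$ the entry of $M$, and let $w^i_j$ be the probability of value $j$. The $w^i_j$ with $j\ge1$ are the \emph{error coordinates}. We also write them as $w_1,\dots,w_d$, using a single index $k=(i,j)$.

\begin{definition}\label{def:counts}
The \emph{weight} $\wt(\gamma)\in\mathbb N^d$ has as its $(i,j)$th entry the number of paths from square $i$ to which $\gamma$ assigns $j$. A syndrome \emph{fails} on $x$ if $\cU(x,\gamma)\ne y(x)$. The number of syndromes of weight $\bs$ that fail on $x$ is $A^{\bs}(x)$.
\end{definition}

Let $\nu_i$ be the number of paths from square $i$, and let $|\bs^i|$ be the sum of the entries of $\bs$ belonging to that square. The probability of a wrong output is
\begin{equation}\label{eq:hx}
h_x(w)=\sum_{\bs}A^{\bs}(x)\,w^{\bs}\prod_i(w^i_0)^{\nu_i-|\bs^i|}.
\end{equation}

\subsection{The Statistical Model}

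Fix the smoothing parameter $0<\mu<1$ of \cite[\S2.2]{MT}, and put
\[
\theta=\mu/2,\qquad \kappa=\frac{1-\mu}{\sqrt{\theta(1-\theta)}}.
\]
A sample consists of an input $x\sim q$ and a binary label which differs from $y(x)$ with probability $\theta$. The model $w$ gives this event probability $\theta+(1-\mu)h_x(w)$. The prior has a smooth positive density $\varphi$ on $W$. We write $L_n$ for the mean negative log-likelihood of $n$ independent samples, and
\[
F_n(\cW)=-\log\int_{\cW}e^{-nL_n(w)}\varphi(w)\,dw
\]
for the free energy of a region $\cW$.

The divergence from the truth to the model is $K=\sum_xq(x)D(h_x)$. Here $D(h)$ is the divergence between Bernoulli distributions with parameters $\theta$ and $\theta+(1-\mu)h$. We have $D(0)=D'(0)=0$ and $D''(0)=\kappa^2$, and $D''$ is continuous and at least $(1-\mu)^2$ on $[0,1]$. Therefore
\begin{equation}\label{eq:KH}
K\asymp H:=\sum_xq(x)h_x^2\qquad\text{on }W,
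\end{equation}
where $f\asymp g$, read \emph{comparable}, means that each is at most a constant multiple of the other.

Let $M$ be a classical solution and $\cW$ a small compact semi-analytic neighbourhood of $[M]$ in $W$. The function $\zeta(z)=\int_{\cW}K^z\varphi\,dw$ continues meromorphically, with poles on the negative real axis \cite{Wat}. If the largest pole is $-\lambda$, then $\lambda=\lambda([M],q)$ is the \emph{local learning coefficient}. The order of that pole is its \emph{multiplicity}.

\subsection{Linear Programming}\label{sec:LP}

We use the following standard facts \cite{Sch}. The affine hull of a nonempty polyhedron is cut out by those of its defining inequalities that are tight at all its points. A linear program with a finite optimum has the same value as its dual. There is then a \emph{strictly complementary} optimal dual solution: the multiplier of an inequality is positive exactly when that inequality is tight at every primal optimum. Finally, rational linear programs can be solved exactly in polynomial time.

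\section{Geometry}\label{sec:geometry}

The signs in \eqref{eq:MT} come from expanding $w^i_0=1-\sum_{j\ge1}w^i_j$ in \eqref{eq:hx}. They disappear if errors are measured by their odds.

\begin{definition}\label{def:odds}
The \emph{odds coordinates} at $[M]$ are $u_{(i,j)}=w^i_j/w^i_0$. For $\rho>0$, let $\cW_\rho(M)\subseteq W$ be the cube $u\in[0,\rho]^d$. Put
\[
\omega(u)=\prod_i(w^i_0)^{\nu_i}=\prod_i\Big(1+\sum_{j\ge1}u_{(i,j)}\Big)^{-\nu_i}.
\]
\end{definition}

On each cube $\omega\asymp1$ and $w_k\asymp u_k$, and the prior is $\phi(u)\,du$ with $\phi$ continuous and positive. Equation \eqref{eq:hx} becomes
\begin{equation}\label{eq:closed}
h_x=\omega\sum_{\bs}A^{\bs}(x)u^{\bs},\qquad\text{so that}\qquad
H=\omega^2\sum_{\bs,\bt}\mathbb E_x\big[A^{\bs}(x)A^{\bt}(x)\big]u^{\bs+\bt}.
\end{equation}
This is the generating function behind \eqref{eq:MT}. From now on $M$ is a classical solution unless we say otherwise.

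\begin{definition}\label{def:ideal}
The set of \emph{failing weights} is $\cS=\{\bs\mid A^{\bs}(x)>0\text{ for some }x\in I\}$. The \emph{error ideal} and the \emph{error polyhedron} of $M$ are
\[
\mf a(M)=(u^{\bs}\mid\bs\in\cS)\subseteq\R[u_1,\dots,u_d],\qquad
\cN(M)=\operatorname{conv}(\cS)+\R^d_{\ge0}.
\]
A coordinate $u_k$ is \emph{fatal} if it lies in $\mf a(M)$.
\end{definition}

The set $\cS$ is finite and does not contain $0$. It is nonempty, because an error in the last state written changes the output.

\begin{theorem}\label{thm:normal}
Let $M$ be a classical solution.
\begin{enumerate}
\item[(i)] On every cube $\cW_\rho(M)$ we have
\[
K\asymp H\asymp\sum_{\bs\in\cS}u^{2\bs}\asymp\sum_{\bs\text{ a vertex of }\cN(M)}w^{2\bs}.
\]
\item[(ii)] The Newton polyhedron of the Taylor series of $H$ in $w_1,\dots,w_d$ is $2\cN(M)$.
\item[(iii)] Let $M'$ be a classical solution, of any synthesis problem, whose error coordinates are identified with those of $M$ by a bijection. The divergences of $M$ and $M'$ are comparable near $0$ in $\R^d_{\ge0}$ if and only if $\cN(M)=\cN(M')$.
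\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first two comparisons follow from \eqref{eq:KH} and \eqref{eq:closed}, since the coefficients are nonnegative and $2u^{\bs+\bt}\le u^{2\bs}+u^{2\bt}$. The vertices of $\cN(M)$ belong to $\cS$. Any $\bt\in\cS$ dominates, entry by entry, a convex combination $\sum\beta_{\bs}\bs$ of vertices. Hence on the cube $u^{\bt}\le C\prod(u^{\bs})^{\beta_{\bs}}\le C\max u^{\bs}$, with the maximum over vertices. This gives the third comparison.

(ii) In the ring of formal power series $w_k$ is a unit times $u_k$, so the two coordinate systems have the same monomial ideals. The smallest monomial ideal containing a series is generated by the monomials of that series, and is unchanged when the series is multiplied by a unit. For $H$, by \eqref{eq:closed}, it is generated by the $u^{\bs+\bt}$ for which $\bs$ and $\bt$ fail on a common input. These exponents lie in $2\operatorname{conv}(\cS)$ and include every $2\bs$ with $\bs\in\cS$.

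(iii) Equal polyhedra give comparable functions by (i). Conversely, let $a\in\R^d_{>0}$. Along the curve $w_k=\varepsilon^{a_k}$, part (i) shows that $K$ vanishes to order $2\min_{\bs\in\cN(M)}\ip a\bs$. Comparable germs have the same orders. By continuity the minima then agree for all $a\ge0$, and these minima determine the polyhedron.
\end{proof}

\section{Free Energy}\label{sec:free}

\subsection{The Optimal Face}

Let $\tau$ and $\cA$ be as in \eqref{eq:LP}, and put $m=1+\dim\cA$. The constraints that are tight throughout $\cA$ are indexed by
\[
\cS_*=\{\bs\in\cS\mid\ip a\bs=1\text{ for all }a\in\cA\},\qquad
Z=\{k\mid a_k=0\text{ for all }a\in\cA\}.
\]
Let $V\subseteq\R^d$ be the span of $\cS_*$ and the basis vectors $e_k$ with $k\in Z$. By Section \ref{sec:LP}, the affine hull $\aff\cA$ is a translate of $V^\perp$, and there are multipliers with
\begin{equation}\label{eq:dual}
\one=\sum_{\bs\in\cS_*}y_{\bs}\,\bs+\sum_{k\in Z}\eta_ke_k,\qquad y_{\bs}>0,\quad\eta_k>0,
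\end{equation}
where $\one=(1,\dots,1)$.

\begin{definition}
Fix $\rho>0$ and let $V_\rho=\{z\in V\mid z_k\le\log\rho\text{ for }k\in Z\}$. For $z\in V_\rho$, let $\bar u(z)$ have entries $e^{z_k}$ for $k\in Z$ and $0$ for $k\notin Z$. Put
\[
\bar h_x(z)=\omega(\bar u(z))\sum_{\bs\in\cS_*}A^{\bs}(x)e^{\ip\bs z}.
\]
For a function $G\ge0$ on $\R^I_{\ge0}$ define
\[
\Lambda(G)=\operatorname{vol}(\cA)\int_{V_\rho}G\big(\bar h(z)\big)\,\phi(\bar u(z))\,e^{\ip\one z}\,dz.
\]
The measures on $\aff\cA$ and $V$ are Euclidean, and a point has volume $1$.
\end{definition}

The set $V_\rho$ has nonempty interior in $V$, so $\Lambda(G)>0$ when $G>0$.

\begin{proposition}\label{prop:integral}
Let $\varepsilon\to0$ along a sequence. Suppose that the measurable functions $G_\varepsilon$ on $\R^I_{\ge0}$ satisfy $0\le G_\varepsilon(v)\le C\exp(-\sum_xv_x)$ and converge locally uniformly to a continuous function $G$. Then $\Lambda(G)<\infty$ and, writing $h=(h_x)_{x\in I}$,
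\[
\int_{[0,\rho]^d}G_\varepsilon\big(h(u)/\varepsilon\big)\phi(u)\,du
=\varepsilon^\tau\big(\log\tfrac1\varepsilon\big)^{m-1}\big(\Lambda(G)+o(1)\big).
\]
\end{proposition}

\begin{proof}
Put $\beta=\log(1/\varepsilon)$, which we may assume is at least $1$. Substitute
\[
u_k=e^{z_k-\beta a_k},\qquad(a,z)\in\aff\cA\times V.
\]
The map $(a,z)\mapsto z-\beta a$ is an affine bijection onto $\R^d$ with Jacobian $\beta^{m-1}$. Since $\ip\one a=\tau$ on $\aff\cA$, we have
\[
du=\varepsilon^\tau\beta^{m-1}e^{\ip\one z}\,da\,dz,\qquad
u^{\bs}/\varepsilon=e^{\ip\bs z}\,\varepsilon^{\ip a\bs-1}.
\]
For $k\in Z$ we have $u_k=e^{z_k}$, so only $z\in V_\rho$ contributes. It remains to show that the integral over $\aff\cA\times V_\rho$ of
\[
f_\varepsilon(a,z)=1_{u\in[0,\rho]^d}\;G_\varepsilon\big(h(u)/\varepsilon\big)\,\phi(u)\,e^{\ip\one z}
\]
tends to $\Lambda(G)$.

\emph{Pointwise limit.} If $a$ is in the relative interior of $\cA$, then $a_k>0$ for $k\notin Z$ and $\ip a\bs>1$ for $\bs\in\cS\setminus\cS_*$. Thus $u\to\bar u(z)$ and $h(u)/\varepsilon\to\bar h(z)$, and $f_\varepsilon$ tends to the integrand of $\Lambda(G)$.

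If $a\in\aff\cA\setminus\cA$, then $a$ violates a constraint of \eqref{eq:LP}. Either some $a_k<0$, and $u$ eventually leaves the cube, or some $\ip a\bs<1$, and $u^{\bs}/\varepsilon\to\infty$. In both cases $f_\varepsilon\to0$. The relative boundary of $\cA$ has measure zero.

\emph{Domination.} Let $\omega_0>0$ be the minimum of $\omega$ on the cube. As $\sum_xA^{\bs}(x)\ge1$ for $\bs\in\cS$, equation \eqref{eq:dual} gives
\[
f_\varepsilon(a,z)\le C\prod_{\bs\in\cS_*}\exp\Big(y_{\bs}\ip\bs z-\omega_0e^{\ip\bs z}\Big)\prod_{k\in Z}e^{\eta_kz_k}.
\]
For $y>0$ we have $yr-\omega_0e^r\le C-y|r|$ on $\R$, and on $V_\rho$ we have $z_k\le C-|z_k|$ for $k\in Z$. The vectors occurring in \eqref{eq:dual} span $V$. Hence $f_\varepsilon\le Ce^{-c\|z\|}$ for some $c>0$.

Where $f_\varepsilon\ne0$, the conditions $u_k\le\rho$ imply $a_k\ge-|z_k|-|\log\rho|$. Together with $\sum a_k=\tau$, this gives $\|a\|\le C(1+\|z\|)$. The function $e^{-c\|z\|}$ is integrable over this region, so dominated convergence applies.
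\end{proof}

\subsection{The Expansion to Constant Order}

Let $n_x$ be the number of samples with input $x$, and let $b_x$ be the number of those whose label differs from $y(x)$. By the central limit theorem, the vector $\xi_n$ with entries
\[
\xi_{n,x}=\frac{b_x-\theta n_x}{\sqrt{n\,q(x)\theta(1-\theta)}}
\]
converges in law to a standard normal vector in $\R^I$. For $\xi\in\R^I$ define
\[
G_\xi(v)=\exp\sum_x\Big(\sqrt{q(x)}\,\xi_xv_x-\tfrac12q(x)v_x^2\Big),\qquad
\cZ_{M,\rho}(\xi)=2^{1-m}\kappa^{-\tau}\Lambda(G_\xi).
\]
The domination in the last proof is uniform for bounded $\xi$, so $\cZ_{M,\rho}$ is finite, positive and continuous.

\begin{theorem}\label{thm:free}
For every classical solution $M$ we have $\lambda([M],q)=\tau/2$, with multiplicity $m=1+\dim\cA$. For every $\rho>0$,
\[
F_n\big(\cW_\rho(M)\big)=nL_n([M])+\frac\tau2\log n-(m-1)\log\log n-\log\cZ_{M,\rho}(\xi_n)+o_p(1).
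\]
\end{theorem}

\begin{proof}
Put $\varepsilon=1/(\kappa\sqrt n)$. Functions of $v$ that are defined for $\varepsilon v\in[0,1]^I$ are extended by zero.

First let $n$ be real and take $G_\varepsilon(v)=\exp(-n\sum_xq(x)D(\varepsilon v_x))$. By the properties of $D$, Proposition \ref{prop:integral} applies, and the limit is $G_\xi$ with $\xi=0$. So
\[
J(n):=\int_{\cW_\rho(M)}e^{-nK}\varphi\,dw\sim\cZ_{M,\rho}(0)\,n^{-\tau/2}(\log n)^{m-1}.
\]
For $r>0$, Tonelli's theorem gives $\Gamma(r)\int K^{-r}\varphi\,dw=\int_0^\infty n^{r-1}J(n)\,dn$. This is finite for $r<\tau/2$, and is comparable to $(\tau/2-r)^{-m}$ as $r\uparrow\tau/2$. Thus the largest pole of $\zeta$ is $-\tau/2$ and has order $m$. Any small neighbourhood of $[M]$ lies between two cubes, and so gives the same answer.

For the free energy, write $nL_n([M])-nL_n(w)=\sum_xR_x(h_x(w))$, where
\[
R_x(h)=b_x\log\Big(1+\frac{(1-\mu)h}{\theta}\Big)+(n_x-b_x)\log\Big(1-\frac{(1-\mu)h}{1-\theta}\Big).
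\]
With $p=\theta+(1-\mu)h$ we find
\[
R_x(0)=0,\qquad R_x'(0)=\kappa\sqrt{nq(x)}\,\xi_{n,x},\qquad
R_x''(h)=-(1-\mu)^2\Big(\frac{b_x}{p^2}+\frac{n_x-b_x}{(1-p)^2}\Big).
\]
In particular
\begin{equation}\label{eq:concave}
R_x(h)\le\kappa\sqrt{nq(x)}\,\xi_{n,x}\,h-\tfrac12(1-\mu)^2n_xh^2\qquad(0\le h\le1).
\end{equation}

Consider a deterministic sequence of datasets with $n\to\infty$, $n_x/n\to q(x)$ and $\xi_n\to\xi$. Then $b_x/n\to\theta q(x)$, and so $\varepsilon^2R_x''(\varepsilon v_x)\to-q(x)$ locally uniformly. Hence $G_\varepsilon(v)=\exp\sum_xR_x(\varepsilon v_x)$ converges locally uniformly to $G_\xi$. By \eqref{eq:concave} it eventually satisfies the bound in Proposition \ref{prop:integral}. Since $\log(1/\varepsilon)\sim\frac12\log n$, the remainder in the claimed expansion tends to zero along this sequence.

By passing to subsequences, we see that for each $B$ the remainder tends to zero uniformly over datasets with $\|\xi_n\|\le B$ and $\max_x|n_x/n-q(x)|\le n^{-1/3}$. For large $B$ and $n$ these datasets have probability as close to $1$ as we wish.
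\end{proof}

\begin{remark}
The dual of \eqref{eq:LP} shows that $\tau$ is the largest $c$ with $\one/c\in\cN(M)$. By Theorem \ref{thm:normal}(ii), the Newton distance $l(M)$ of \cite{MT} is therefore $2/\tau$. So the bound $\lambda([M],q)\le1/l(M)$ of \cite[Proposition 2.16]{MT} is attained by every classical solution.
\end{remark}

\subsection{The Posterior over Turing Machines}

Round a noisy code by taking the most probable value on each square. Up to ties, the codes that round to a machine $M$ form the cube $\cW_1(M)$. Let $P_n(M)$ be its posterior mass. Ties have measure zero, so $P_n$ is a distribution on Turing machines. Call a classical solution \emph{optimal} if its $\tau$ is least and, subject to this, its $m$ is greatest.

\begin{corollary}
Suppose that a classical solution exists, and let $\xi$ be a standard normal vector in $\R^I$. Then $P_n$ converges in law to the random distribution on optimal solutions whose weights are proportional to $\cZ_{M,1}(\xi)$.
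\end{corollary}

\begin{proof}
All classical solutions have the same value of $L_n$. By Theorem \ref{thm:free} and the continuity of $\cZ_{M,1}$, it suffices to show that the other cubes are negligible. If $M'(x)\ne y(x)$, then the syndrome of weight zero at $M'$ fails on $x$, so $h_x\ge\omega\ge\omega_0>0$ on $\cW_1(M')$. By \eqref{eq:concave}, the log-likelihood ratio to a solution is at most $-cn+O_p(\sqrt n)$ on that cube, for some $c>0$.
\end{proof}

\section{Ideals of a Universal Turing Machine}\label{sec:ideals}

\subsection{Propagation Through a Cycle}\label{sec:cycle}

Fix an input $x$. Syndromes can be defined with any gate $v$ in place of the output gate. For a value $z$ of $v$, let $\mf a_{x,v}(z)$ be the ideal generated by the monomials $u^{\wt(\gamma)}$, where $\gamma$ runs over the syndromes that give $v$ the value $z$. Then
\begin{equation}\label{eq:output}
\mf a(M)=\sum_{x\in I}\ \sum_{z\ne y(x)}\mf a_{x,\mathrm{out}}(z).
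\end{equation}
The value that $v$ takes in the absence of errors is called \emph{true}, and its ideal is $(1)$. The other values are \emph{wrong}, and their ideals are proper. A wrong value $j$ of description square $i$ has ideal $(u_{(i,j)})$.

\begin{lemma}\label{lem:gate}
Suppose that $v$ computes a function $g_v$ of the gates $v_1,\dots,v_p$, where $p\ge0$. Then
\[
\mf a_{x,v}(z)=\sum_{g_v(z_1,\dots,z_p)=z}\mf a_{x,v_1}(z_1)\cdots\mf a_{x,v_p}(z_p).
\]
\end{lemma}

\begin{proof}
The paths to $v$ are partitioned by their last edge. A syndrome for $v$ is therefore an independent choice of a syndrome for each $v_l$, and its weight is the sum of their weights.
\end{proof}

We now apply this to a whole cycle. At the start of the cycle, let $\mf s_i(\sigma)$ be the ideal of the value $\sigma$ on work square $i$, and let $\mf q(q)$ be the ideal of the state $q$. Let $j^*$ be the tuple that $M$ executes. Let $\mf d$ be the sum of the ideals of all wrong head symbols and all wrong states. Put
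\[
\mf l_j=\mf s_0(\sigma_j)\,\mf q(q_j),\qquad
\mf p_j=\begin{cases}\mf l_j&j\ge j^*,\\ \mf d\,\mf l_j&j<j^*.\end{cases}
\]
For a symbol, state or direction $z$, let $\mf c_j(z)$ be its ideal on the corresponding description square of tuple $j$.

\begin{lemma}\label{lem:cycle}
The ideals at the end of the cycle are
\begin{align*}
\mf q'(q)&=\sum_j\mf p_j\mf c_j(q)+\mf d\,\mf q(q),\\
\mf s_i'(\sigma)&=\mf r(\dL)\,\hat{\mf s}_{i-1}(\sigma)+\mf r(\dS)\,\hat{\mf s}_i(\sigma)+\mf r(\dR)\,\hat{\mf s}_{i+1}(\sigma).
\end{align*}
Here $\hat{\mf s}_0(\sigma)=\sum_j\mf p_j\mf c_j(\sigma)+\mf d\,\mf s_0(\sigma)$ and $\hat{\mf s}_i=\mf s_i$ for $i\ne0$. For a direction $z$ we have $\mf r(z)=\sum_j\mf p_j\mf c_j(z)$, with an extra summand $\mf d$ when $z=\dS$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gate}, a match with tuple $j$ has ideal $\mf l_j$ and a non-match has ideal $\mf n_j=\sum_{l\ne j}\mf l_l$. Thus $\mf n_{j^*}=\mf d$, and $\mf n_j=(1)$ for all other $j$. The ideals of all values of a gate sum to $(1)$, so an ignored argument contributes no factor. After tuple $j$, a staging square therefore has ideals
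\[
\mf t_j(z)=\mf l_j\mf c_j(z)+\mf n_j\mf t_{j-1}(z),
\]
where $\mf c_j(X)=0$. Initially $X$ has ideal $(1)$ and the other values have ideal $0$. It follows that $\mf t_N(X)=\mf d$, and $\mf t_N(z)=\sum_j\mf p_j\mf c_j(z)$ for $z\ne X$. Now apply Lemma \ref{lem:gate} to the last two stages of the cycle.
\end{proof}

\begin{corollary}\label{cor:last}
Consider the last cycle on some input in $I$. Every state error of the tuple $j^*$ is fatal. If $M$ changes state in this cycle, then $\mf d\subseteq\mf a(M)$.
\end{corollary}

\begin{proof}
The first claim holds because $\mf p_{j^*}=(1)$. For the second, take $q$ in Lemma \ref{lem:cycle} to be the previous true state.
\end{proof}

\subsection{Computing the Learning Coefficient}

We can solve \eqref{eq:LP} without listing generators of $\mf a(M)$. Let $\cB$ be its feasible region.

\begin{theorem}\label{thm:algorithm}
The polyhedron $\cB$ is the projection of a polyhedron defined by
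\[
O\big(|I|\,t\,(N+t)(|\Sigma|+|Q|)^3\big)
\]
explicit inequalities with coefficients in $\{0,\pm1\}$. The learning coefficient $\lambda([M],q)$ and its multiplicity can be computed in time polynomial in $|\Sigma|$, $|Q|$, $t$ and the total length of the strings in $I$.
\end{theorem}

\begin{proof}
Introduce a real variable $b_{x,v,z}$ for each input $x$, gate $v$ and value $z$. Impose $a\ge0$ and
\begin{align*}
b_{x,i,0}\le0,\quad b_{x,i,j}&\le a_{(i,j)}&&\text{for description squares $i$ and $j\ge1$},\\
b_{x,v,g_v(z_1,\dots,z_p)}&\le\textstyle\sum_{l=1}^pb_{x,v_l,z_l}&&\text{for other gates $v$ and all $z_1,\dots,z_p$},\\
b_{x,\mathrm{out},z}&\ge1&&\text{for }z\ne y(x).
\end{align*}
For a monomial ideal $\mf b$ put $\cost_a(\mf b)=\min\{\ip a\bs\mid u^{\bs}\in\mf b\}$, with $\cost_a(0)=\infty$. This function takes sums of ideals to minima and products to sums. A vector $a\ge0$ lies in $\cB$ exactly when $\cost_a(\mf a(M))\ge1$.

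Suppose $(a,b)$ satisfies the system. Induction on $v$, using Lemma \ref{lem:gate}, gives $b_{x,v,z}\le\cost_a(\mf a_{x,v}(z))$. Then $a\in\cB$ by \eqref{eq:output}. Conversely, if $a\in\cB$, then
\[
b_{x,v,z}=\min\{1,\cost_a(\mf a_{x,v}(z))\}
\]
satisfies the system, since $r\mapsto\min\{1,r\}$ is increasing and subadditive on $[0,\infty]$.

Only work squares within distance $t$ of the head have a path to the output. Each cycle thus needs $O(N+t)$ gates, and each gate has $O((|\Sigma|+|Q|)^3)$ lists of arguments. This gives the count.

Minimising $\sum a_k$ over the system gives $\tau$. After imposing $\sum a_k=\tau$, one further linear program for each inequality decides whether it is tight on the whole optimal face. This yields equations for the affine hull of that face. Its projection is $\aff\cA$, whose dimension is found by Gaussian elimination. Theorem \ref{thm:free} completes the proof.
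\end{proof}

\section{Singularities as Programs}\label{sec:converse}

We now construct a machine with a prescribed error ideal. The difficulty is that every entry of the code is noisy, including the entries of any mechanism that we introduce. We will use the inputs to test the machine on its own tuples, so that each unwanted error becomes fatal and splits off as a linear generator.

\begin{definition}
A \emph{straight-line program} of length $\ell$ in $u_1,\dots,u_r$ is a sequence of ideals $\mf f_1,\dots,\mf f_\ell$ with $\mf f_g=(u_g)$ for $g\le r$. Each later $\mf f_g$ is specified as $\mf f_{g'}+\mf f_{g''}$ or as $\mf f_{g'}\mf f_{g''}$, with $g',g''<g$. The program \emph{computes} $\mf f_\ell$.
\end{definition}

Every nonzero proper monomial ideal is computed by some program. We may assume $g'\ne g''$ in products, because a line can be copied by adding it to itself. This at most doubles the length.

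\begin{theorem}\label{thm:converse}
Let $\mf f\subseteq\R[u_1,\dots,u_r]$ contain a power of each variable, and be computed by a straight-line program of length $\ell$. In time polynomial in $\ell$ one can construct a synthesis problem and a classical solution $M$, with $|\Sigma|,|Q|,t=O(\ell^2)$, such that
\[
\mf a(M)=\mf f+(u_k\mid k\in\cF)
\]
for a suitable numbering of the error coordinates and a set $\cF\subseteq\{r+1,\dots,d\}$. Consequently
\[
K\asymp\sum_{\bs}w^{2\bs}+\sum_{k\in\cF}w_k^2
\]
near $[M]$ in $W$, where $u^{\bs}$ runs over the minimal generators of $\mf f$. Moreover, there is a single input $x_0$ with $A^{\bs}(x_0)>0$ for all these $\bs$.
\end{theorem}

The proof occupies the next three subsections.

\subsection{The Machine}

A \emph{token} is a pair $[g,j]$ with $1\le g\le\ell$ and $r-1\le j\le\ell$. It stands for line $g$ of the program at stage $j$. Let $\cT$ be the set of tokens, and put $\top=[\ell,\ell]$. Both the states and the symbols contain a copy of $\cT$:
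\[
Q=\{0,1,2,\iota,\tv_1,\dots,\tv_r\}\sqcup\cT,\qquad
\Sigma=\{\Box,\tc_0,\tc_1,\tc_2,\ld,\#\}\sqcup\{\ld_q\mid q\in Q\}\sqcup\cT.
\]
The initial state is $\iota$. The order on $Q$ begins $0<1<2$. In $\Sigma$, the first symbol is $\Box$ and the last is $\#$.

The \emph{moving} tuples are
\[
\delta(\ld_q,\iota)=(\#,q,\dR)\quad(q\in Q),\qquad\delta(\ld,\iota)=(\#,0,\dR).
\]
The variable $u_i$ of the theorem is the state error $0\to\tv_i$ of the tuple $(\ld,\iota)$.

All other tuples are \emph{stationary}, that is, they have direction $\dS$. The \emph{result} of a stationary tuple is the pair consisting of the symbol written and the new state. The following tuples have result $(\chi,\chi)$ for the token $\chi$ shown.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Rule&Tuple&Condition&$\chi$\\\hline
(T1)&$(\tc_0,\tv_i)$&$1\le i\le r$&$[i,r-1]$\\
(T2)&$(\Box,[g,j])$&$j<\ell$&$[g,j+1]$\\
(T3)&$([g,j],0)$&line $j+1$ is a sum with operand $g$&$[j+1,j+1]$\\
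(T4)&$([g',j],[g'',j])$&line $j+1$ is the product of $g',g''$&$[j+1,j+1]$\\
(T5)&$(\Box,\top)$, $(\#,0)$&&$\top$\\
(T6)&$(\tc_b,q)$&$b\in\{1,2\}$, $q\notin\{0,b,\tv_1,\dots,\tv_r\}$&$\top$\\\hline
\end{tabular}
\end{center}

In (T3) and (T4) we require $r\le j<\ell$. The tuple $(\Box,0)$ has result $(\Box,0)$, and $(\tc_2,0)$ has result $(\Box,2)$. Every remaining stationary tuple $(\sigma,q)$ has result $(\Box,1)$ if $q=0$, and $(\Box,0)$ if $q\ne0$. These rules have three properties.
\begin{itemize}
\item[(P1)] A result other than $(\Box,0)$ has nonzero state, and is itself a stationary tuple with result $(\Box,0)$. For $(\chi,\chi)$ this uses $g'\ne g''$ in (T4).
\item[(P2)] The tuple $(\Box,0)$ comes first, and every $(\sigma,0)$ with $\sigma\ne\Box$ has nonzero new state.
\item[(P3)] No stationary tuple writes $\#$ or enters the state $\iota$.
\end{itemize}

Set $t=4+2\ell(\ell+3)$. The set $I\subseteq\Sigma^*$ consists of the following strings, some of which contain the blank.
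\begin{itemize}
\item The \emph{main inputs} $x_b=\ld_\iota\,\ld\,\tc_b$, for $b=0,1,2$.
\item For each stationary tuple $(\sigma,q)$, the \emph{early test} $(\ld_\iota)^{t-3}\,\ld_q\,\sigma\,\#$. On it, $M$ executes $(\sigma,q)$ at step $t-1$.
\item For each stationary tuple $(\sigma,q)$ with new state $0$ or $1$, the \emph{late test} $(\ld_\iota)^{t-2}\,\ld_q\,\sigma\,\#$. On it, $M$ executes $(\sigma,q)$ at step $t$.
\end{itemize}
By (P1), the machine ends in state $0$ on the main inputs and the early tests. So $y(x)=M(x)$ takes values in $\{0,1\}$, and $M$ is a classical solution. We give $I$ the uniform distribution.

On $x_b$, the true head symbol and state are $(\tc_b,0)$ after step $2$. They are $(\Box,1)$ or $(\Box,2)$ after step $3$, and $(\Box,0)$ after each later step.

\subsection{The Unwanted Errors}

Let $\cF$ index all error coordinates except $u_1,\dots,u_r$ and the symbol errors of the moving tuples.

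\begin{lemma}\label{lem:fatal}
Every coordinate indexed by $\cF$ is fatal.
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:cycle} throughout.

\emph{Stationary tuples.} Run the early test of the tuple. When the tuple is executed, both neighbours of the head hold $\#$, which by (P3) differs from the symbol written. So after step $t-1$, each of its symbol and direction errors lies in the ideal of a wrong head symbol. Each of its state errors lies in the ideal of a wrong state. All of them therefore lie in $\mf d$.

If the result is not $(\Box,0)$, the last step changes the state by (P1), and Corollary \ref{cor:last} applies. If the result is $(\Box,0)$, a symbol or direction error lies in $\mf s_0(\sigma)$ for some $\sigma\ne\Box$. By (P2), it then lies in $\mf p_{(\sigma,0)}$ and in the ideal of a nonzero final state. The state errors are fatal on the late test.

\emph{The tuples $(\ld_q,\iota)$.} The tuple $(\top,q)$ is not covered by (T1)--(T6), so it changes the state to $0$ or $1$. Run its late test, on which $(\ld_q,\iota)$ is executed at step $t-1$. Either direction error puts $\#$ under the head in place of $\top$. Thus the state and direction errors lie in $\mf d$ in the last cycle, and Corollary \ref{cor:last} applies.

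\emph{The tuple $(\ld,\iota)$.} For a state error $0\to q$ with $q\notin\{\tv_1,\dots,\tv_r\}$, choose $b\in\{1,2\}$ with $b\ne q$, and run $x_b$. In the third cycle the error lies in $\mf l_{(\tc_b,q)}$. A direction error lies in $\mf l_{(\#,0)}$ in the third cycle on either $x_b$. Both of these tuples come after the true tuple $(\tc_b,0)$. By (T5) and (T6), the error lies in $\mf q(\top)$ after step $3$. It stays there, because $(\Box,\top)$ comes after the true tuple in every later cycle.
\end{proof}

\subsection{The Remaining Errors}

By Lemma \ref{lem:fatal}, it suffices to compute $\mf a(M)$ modulo the variables indexed by $\cF$. We set these variables to zero in this subsection.

On a test, induction shows that in every cycle $\mf d=0$ and no square to the right of the head has a wrong value with nonzero ideal. Indeed, when $\mf d=0$ only the true tuple has $\mf p_j\ne0$. Its only remaining errors are in a symbol which it leaves behind while moving right, and $\mf r(\dL)=0$. So the tests contribute nothing to \eqref{eq:output}.

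The same reasoning covers the first two cycles on $x_b$. After them, the only nonzero ideals of head symbols and states are
\[
\mf s_0(\tc_b)=\mf q(0)=(1),\qquad\mf q(\tv_i)=(u_i).
\]
From then on $\mf q(\iota)=0$, by (P3). Only stationary tuples contribute, so $\mf r(\dL)=\mf r(\dR)=0$. Writing $(\sigma_j',q_j')$ for the result of tuple $j$, Lemma \ref{lem:cycle} reduces to
\begin{equation}\label{eq:registers}
\mf s_0'(\sigma)=\sum_{\sigma'_j=\sigma}\mf p_j+\mf d\,\mf s_0(\sigma),\qquad
\mf q'(q)=\sum_{q'_j=q}\mf p_j+\mf d\,\mf q(q).
\end{equation}
By induction, the values with nonzero ideal are among
\begin{equation}\label{eq:support}
\begin{array}{lll}
\text{on }x_0:&\text{symbols }\Box,\tc_0\text{ and tokens},&\text{states }0,1,\tv_i\text{ and tokens};\\
\text{on }x_b,\ b=1,2:&\text{symbols }\Box,\tc_b,&\text{states }0,b,\tv_i.
\end{array}
\end{equation}
In particular, (T6) and the tuple $(\#,0)$ never contribute.

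\begin{lemma}\label{lem:tokens}
On the main inputs, the ideal of the token $[g,j]$, as head symbol or as state, is always contained in $\mf f_g$. On $x_0$, the final ideal $\mf q(\top)$ equals $\mf f$.
\end{lemma}

\begin{proof}
No stationary tuple enters $\tv_i$, so $\mf q(\tv_i)\subseteq(u_i)$ throughout. Since $\mf p_j\subseteq\mf s_0(\sigma_j)\mf q(q_j)$, the first claim follows by induction from \eqref{eq:registers} and rules (T1)--(T5).

Now consider $x_0$. In the third cycle, the tuples in (T1) come after the true tuple $(\tc_0,0)$. In the fourth, the tuples in (T2) come after the true tuple $(\Box,1)$. So after step $4$, the token $[i,r]$ has ideal $(u_i)$ both as symbol and as state, for each $i\le r$.

In every later cycle the true tuple is the first, so that $\mf p_j=\mf l_j$ for all tuples. By (T2)--(T4) and induction on $j\ge r$, after step $4+j-r$ each token $[g,j]$ with $g\le j$ has ideal $\mf f_g$, both as symbol and as state. At $j=\ell$ we get $\mf q(\top)=\mf f$. Rule (T5) maintains this until step $t$.
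\end{proof}

When no tuple matches, a wrong state survives the cycle. Such states never disappear completely, so we must show that their ideals eventually fall inside $\mf f$.

\begin{lemma}\label{lem:decay}
On each main input, the ideal $\mf d$ after step $t$ is contained in $\mf f$.
\end{lemma}

\begin{proof}
Let $\mf d_p$ be this ideal after step $p\ge4$, when the true pair is $(\Box,0)$. For a wrong value, every term of \eqref{eq:registers} lies in $\mf d$. Hence
\[
\mf m:=(u_1,\dots,u_r)\supseteq\mf d_4\supseteq\mf d_5\supseteq\cdots.
\]
Fix $p$, and follow the later cycles modulo $\mf d_p^2+\mf f$. For wrong values, the last term in each equation of \eqref{eq:registers} vanishes. So does $\mf p_j$ when both entries of tuple $j$ are wrong. By Lemma \ref{lem:tokens}, the ideals of $\top$ vanish too. A wrong value can therefore arise only from a tuple $(\sigma,0)$ or $(\Box,q)$ with exactly one wrong entry, different from $\top$.

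Assign heights to the wrong values in \eqref{eq:support}. The symbols $\tc_b$ have height $0$, the token $[g,j]$ has height $j+1$, and the states $1,2,\tv_i$ have height $\ell+2$. The tuples in question behave as follows.
\begin{itemize}
\item $(\tc_b,0)$ has result $(\Box,1)$ or $(\Box,2)$.
\item $([g,j],0)$ produces a token of stage $j+1$, or has result $(\Box,1)$.
\item $(\Box,[g,j])$ produces a token of stage $j+1$, or has result $(\Box,0)$.
\item $(\Box,1)$, $(\Box,2)$ and $(\Box,\tv_i)$ have result $(\Box,0)$.
\end{itemize}
In every case, each wrong value produced is higher than the wrong value read. So the least height of a wrong value with nonzero ideal increases in each cycle, and after $\ell+3$ cycles there is no such value. We have proved
\[
\mf d_{p+\ell+3}\subseteq\mf d_p^2+\mf f.
\]
Applying this $2\ell$ times gives $\mf d_t\subseteq\mf m^{4^\ell}+\mf f$.

The ideal $\mf f$ is generated by monomials of degree at most $2^\ell$. It contains a power of each $u_i$, so it contains $u_i^{2^\ell}$. Therefore it contains $\mf m^{r2^\ell}$, and $r2^\ell\le4^\ell$.
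\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
By Lemma \ref{lem:fatal}, the ideal $\mf a(M)$ contains the variables indexed by $\cF$. Modulo these, the tests contribute nothing, and by Lemma \ref{lem:decay} each main input contributes an ideal inside $\mf f$. By Lemma \ref{lem:tokens}, the input $x_0$ contributes all of $\mf f$. This proves the formula for $\mf a(M)$.

The minimal generators of a monomial ideal belong to every generating set of monomials, which gives the claim about $x_0$. The formula for $K$ follows from Theorem \ref{thm:normal}. Finally, $|\cT|\le\ell(\ell+1)$ and $|I|\le2N+3$, so the construction has the stated size.
\end{proof}

\subsection{Consequences}

\begin{corollary}
Let $c$ be rational and let $m\ge1$ be an integer. There is a classical solution of some synthesis problem with $\lambda([M],q)\in c+\frac12\mathbb Z$ and multiplicity $m$.
\end{corollary}

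\begin{proof}
Choose positive integers $p,b$ with $2c\equiv p/b\pmod1$. Apply Theorem \ref{thm:converse} to
\[
\mf f=(u_1^b,\dots,u_p^b,\ z_1\cdots z_m,\ z_1^{2m},\dots,z_m^{2m}).
\]
An optimal cost vector gives $1$ to each coordinate in $\cF$ and $1/b$ to each $u_i$. It gives the $z_j$ any costs that are at least $1/(2m)$ and sum to $1$, and it gives $0$ to all other coordinates. Thus $\tau=|\cF|+p/b+1$ and $\dim\cA=m-1$.
\end{proof}

\begin{corollary}\label{cor:hard}
Given a synthesis problem with $t$ in unary, a classical solution $M$ and a multi-index $\bk$, it is NP-hard to decide whether $\partial^{\bk}H|_{[M]}\ne0$.
\end{corollary}

\begin{proof}
It is NP-complete to decide whether a given family of $3$-element subsets $B$ of $\{1,\dots,3p\}$ contains a partition of that set \cite{GJ}. Apply Theorem \ref{thm:converse} to
\[
\mf f=\Big(\textstyle\prod_{i\in B}u_i\ \Big|\ B\text{ in the family}\Big)^p+(u_0^{3p},u_1^{3p},\dots,u_{3p}^{3p}).
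\]
This ideal has a program of polynomial length, and is generated in degree $3p$.

Set all other coordinates to zero. By \eqref{eq:closed}, each $h_x$ then has order at least $3p$ in $w$. Its part of degree $3p$ is a nonnegative combination of the minimal generators of $\mf f$, written in $w$, and all of them occur for $x_0$. So $w_0^{3p}w_1\cdots w_{3p}$ occurs in $H$ exactly when it is a product of two minimal generators. The only one involving $w_0$ is $w_0^{3p}$. The condition is therefore that $u_1\cdots u_{3p}$ be a minimal generator, which means that a partition exists.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Error-Correction}

Let $J$ be a set of error coordinates, and let $W_J$ be the face of $W$ on which the others vanish. Give this face a smooth positive prior. Suppose that the set $\cS_J$ of failing weights supported in $J$ is nonempty. The proofs in Sections \ref{sec:geometry} and \ref{sec:free} apply on $W_J$ with $\cS_J$ in place of $\cS$, and so give its learning coefficient $\lambda_J$. We can now say exactly when the bound of \cite[Corollary 7.2]{MT} is sharp.

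\begin{corollary}
Let $C+1$ be the least total degree of a weight in $\cS_J$, so that $M$ corrects any $C$ errors from $J$. Then
\[
\frac1{2(C+1)}\le\lambda_J\le\frac{|J|}{2(C+1)}.
\]
Equality holds on the right if and only if $\one\in\R^J$ is a nonnegative combination of weights in $\cS_J$ of degree $C+1$.
\end{corollary}

\begin{proof}
If $a$ is feasible and $\bs\in\cS_J$ has degree $C+1$, then $1\le\ip a\bs\le(C+1)\sum a_k$. The vector $\one/(C+1)$ is feasible and has positive entries. Its tight constraints are those of degree $C+1$. By complementary slackness, it is optimal exactly under the stated condition.
\end{proof}

\subsection{Exact Geometry of \detectA}

We use the problem of \cite[\S\S7.3--7.4]{MT}. The alphabet is $\Box<A<B$, and the states are $\mathrm{reject}<\mathrm{accept}$, with $\mathrm{reject}$ initial. We have $t=2$ and $I=\{A,B,AB,BA,AA,BB\}$, and a string is to be accepted if it contains $A$.

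Two machines $\detectA^{(0)}$ and $\detectA^{(1)}$ are given there. In both, the new state is $\mathrm{reject}$ for tuples $1$ and $5$, and $\mathrm{accept}$ for the others. The symbols and directions can affect the output only for the two tuples that may be executed first:
\[
\begin{array}{c|cc}
&\text{tuple }3=(A,\mathrm{reject})&\text{tuple }5=(B,\mathrm{reject})\\\hline
\detectA^{(0)}&\text{write }A,\ \text{move }\dS&\text{write }B,\ \text{move }\dR\\
\detectA^{(1)}&\text{write }\Box,\ \text{move }\dL&\text{write }\Box,\ \text{move }\dR
\end{array}
\]
Let $z_j$ be the odds of the state error of tuple $j$. For tuple $3$, let $u_\sigma$ be the odds of wrongly writing $\sigma$. Let $u_\dL,u_\dS,u_\dR$ be the odds of wrongly moving in the indicated direction.

\begin{lemma}\label{lem:detect}
For each machine, the error ideal is generated by six fatal coordinates together with
\begin{align*}
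z_6(u_B,u_\dR)+z_2(u_\Box,u_\dL,u_\dR)(u_\Box,u_B,u_\dL,u_\dR)&\qquad\text{for }\detectA^{(0)},\\
z_4(u_\dR,u_\dS u_A)+z_6(u_\dR,u_\dS u_B)&\qquad\text{for }\detectA^{(1)}.
\end{align*}
\end{lemma}

\begin{proof}
We apply Corollary \ref{cor:last}. On $B$, $BA$ and $BB$ the last tuples executed are $1$, $3$ and $5$, so $z_1,z_3,z_5$ are fatal. On $BA$ the last step changes the state, so both direction errors of tuple $5$ are fatal. On inputs starting with $A$, the last tuple is $4$ for $\detectA^{(0)}$ and $2$ for $\detectA^{(1)}$. This makes $z_4$, respectively $z_2$, the sixth fatal coordinate.

Set these six coordinates to zero. Inputs starting with $B$ then contribute nothing. On an input starting with $A$, the state $\mathrm{reject}$ has ideal $0$ after one step. The contribution of this input is therefore $z_2\mf p_2+z_4\mf p_4+z_6\mf p_6$, computed in the second cycle.

For $\detectA^{(0)}$ we have $\mf p_6=\mf s_0(B)$ and $\mf p_2=\mf s_0(\Box)\big(\mf s_0(\Box)+\mf s_0(B)\big)$. Here $\mf s_0(\Box)=(u_\Box,u_\dL)$ and $\mf s_0(B)=(u_B)$, except that $u_\dR$ is adjoined to the first on input $A$ and to the second on input $AB$.

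For $\detectA^{(1)}$ we have $\mf p_4=\mf s_0(A)=(u_\dS u_A)$ and $\mf p_6=\mf s_0(B)=(u_\dS u_B)$, except that $u_\dR$ is adjoined to the first on $AA$ and to the second on $AB$. Summing over inputs gives the result.
\end{proof}

\begin{proposition}
Both machines have local learning coefficient $4$. The multiplicity is $1$ for $\detectA^{(0)}$ and $2$ for $\detectA^{(1)}$.
\end{proposition}

\begin{proof}
The fatal coordinates contribute $6$ to $\tau$ and nothing to $\dim\cA$. We solve \eqref{eq:LP} for the two ideals displayed in Lemma \ref{lem:detect}.

In the first, $z_6u_B$ and $z_2u_\Box u_\dL$ are squarefree and share no variable, so the total cost is at least $2$. Giving cost $1$ to $z_2$ and $z_6$ attains this. At any optimum $u_\dR$ has cost $0$, because it occurs in neither of these two monomials. The generators $z_6u_\dR$ and $z_2u_\dR^2$ then show that the optimum is unique.

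In the second, the pair $z_4u_\dR$, $z_6u_\dS u_B$ and the pair $z_6u_\dR$, $z_4u_\dS u_A$ each force a total cost of at least $2$. A total of $2$ requires that $u_A$ and $u_B$ have cost $0$ and that all four constraints be tight. The solutions give cost $c$ to $z_4,z_6$ and cost $1-c$ to $u_\dR,u_\dS$, for $0\le c\le1$.

So $\tau=8$ in both cases, while $\dim\cA$ is $0$ in the first and $1$ in the second.
\end{proof}

By Theorem \ref{thm:free}, the posterior odds of a cube at $\detectA^{(1)}$ against a cube at $\detectA^{(0)}$, divided by $\log n$, converge in law to a finite positive random variable. The posterior thus separates these two machines, although the learning coefficient does not. The favoured machine is the one found by sampling in \cite{CMW}.

The same calculation gives $\lambda_J=1$ on the $24$-dimensional face at $\detectA^{(0)}$ where the fatal coordinates vanish. The bound for this face in \cite[\S7.4]{MT} is $6$.

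\section{Conclusion}

Murfet and Troiani ask for a map from programs to geometry that preserves structure. Lemma \ref{lem:gate} identifies the structure which their map preserves. Alternative ways of producing a value give sums of monomial ideals, and joint requirements give products. The error ideal of a machine is thus computed by a short sequence of sums and products. By Theorem \ref{thm:converse}, every such sequence that computes an ideal of finite colength is in turn implemented by a small machine.

This also makes the preferences of the posterior explicit. It first minimises the total cost that must be placed on errors so that every failure costs at least $1$. Among machines that tie, it maximises the dimension of the set of cheapest cost assignments. The numbers of failing syndromes enter only after that, through $\cZ$.

\appendix

\section{Questions of Scope}

\subsection{Which results depend on the universal machine?}

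Sections \ref{sec:geometry} and \ref{sec:free} use only \eqref{eq:hx} and the existence of a failing syndrome. They therefore hold for any smooth relaxation defined by a plain proof in the sense of \cite[\S4]{MT}, provided that some syndrome fails. The linear program in Theorem \ref{thm:algorithm} can be written for any circuit with the same semantics, and its size is linear in the total size of the gate tables. Lemma \ref{lem:cycle}, the construction in Section \ref{sec:converse} and the \detectA{} calculation are specific to the staged machine $\cU$.

\subsection{Does the normal form hold outside the space of noisy codes?}

Not in general, since monomials can cancel when coordinates are negative. At $\detectA^{(0)}$ the Hessian of $H$ has rank $4$ \cite[\S7.4]{MT}, whereas six coordinates enter our normal form as squares. The additional null vectors have entries of both signs, so they do not point into $W$. Our classification concerns the germ on $W$, which is where the posterior is defined.

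\subsection{Does every monomial ideal occur?}

We have proved this, up to additional linear generators, only for proper ideals containing a power of each of their variables. The hypothesis is used in the last paragraph of the proof of Lemma \ref{lem:decay}. We do not know which other monomial ideals arise from $\cU$. Parts (i)--(iii) of Theorem \ref{thm:main} hold for every classical solution without this restriction.

\end{document}
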